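# A Short Proof of Identifiability of Interventional Stochastic Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Zweig, Lin, Azizi and Knowles proved that, for small noise, the weights of a stochastic differential equation (SDE) with two-layer drift can be recovered from its stationary means and covariances under shift interventions. We give a short proof that compares two models fitting the same moments, one neuron at a time. It uses no tensor decomposition theorem and no perturbation theory for singular subspaces. A single argument covers known and unknown activations, and it lowers the number of interventions from quadratic to linear in the hidden dimension.

## 1 Introduction

Some dynamical systems can only be measured once. Sequencing a cell destroys it, so a gene perturbation experiment returns a population near equilibrium and no trajectories. One stationary distribution is compatible with many drifts, and the purpose of the perturbations is to remove this ambiguity.

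Zweig et al. (2026) show that the number of perturbations needed can be independent of the ambient dimension. Their main result concerns the drift $A\sigma(Bx)-x$ on $\mathbb R^n$ with $r$ hidden neurons. On the order of $r^2$ random shifts determine $A$ and $B$ as the noise level $\epsilon$ tends to zero. They obtain the rate $\epsilon^{1/2}$ with polynomial constants when $\sigma$ is known (their Theorem 4.7), and convergence in probability when it is not (their Theorem 4.8).

Their proof reconstructs the weights in stages and carries an error term through each one. It estimates several subspaces, forms a tensor from their pseudoinverses, and applies a robust form of Kruskal's theorem. It then removes the remaining scale ambiguities by a different argument for each theorem. This suggests a more direct question:

> *If a second model fits the same moments, why must each of its neurons be a neuron of the true model?*

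**Contributions.** The answer comes from applying the Lyapunov equation to a single column of the second model.

- We prove both nonlinear theorems together, from a moment estimate, a nondegeneracy lemma and a comparison lemma in elementary linear algebra. No lemma of Zweig et al. is assumed.
- The same proof gives stronger statements. Without knowledge of $\sigma$, the error is $O(rn^{3/2}\epsilon^{1/2})$ with $O(r)$ interventions, and $r+1$ interventions suffice for almost sure convergence.
- We also give a brief proof of their companion theorem on linear drifts.

## 2 Setup

### 2.1 Notation

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. For a matrix or vector $X$, we write $s_r(X)$ for its $r$th singular value, $X^\dagger$ for its pseudoinverse, and $P_X^\perp$ for the orthogonal projection onto $(\operatorname{im}X)^\perp$. The maps $\sigma$, $\sigma'$ and $1/\sigma'$ act coordinatewise on $\mathbb R^r$.

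The columns of $A$ and $B^T$ are $a_j$ and $b_j$, and the pair $(a_j,b_j)$ is a *neuron*. We measure recovery by

$$
\operatorname{err}(\hat A,\hat B)=\min_\Pi\max\big\{\|\hat A-A\Pi\|,\ \|\hat B^T-B^T\Pi\|\big\},
$$

where $\Pi$ ranges over signed permutation matrices. This dominates both distances $d_P$ used by Zweig et al., who allow a separate $\Pi$ for each matrix. Constants, including those in $\lesssim$, depend only on the parameters $\gamma,\tau,M,\nu$ of Assumption 4.3.

### 2.2 Stochastic Differential Equations

Let $\beta_t$ be standard Brownian motion and consider $dX_t=v(X_t)\,dt+\sqrt\epsilon\,d\beta_t$. All our drifts are Lipschitz and satisfy $\langle x-x',v(x)-v(x')\rangle\le-\alpha\|x-x'\|^2$ for some $\alpha>0$. Such an SDE has a unique stationary law, and the law of $X_t$ converges weakly to it from every starting point (Da Prato and Zabczyk, 1996, Section 6.3).

For $v(x)=Lx+c$, the stationary law is Gaussian with mean $-L^{-1}c$. Its covariance is the unique solution $\omega\succ0$ of $L\omega+\omega L^T+\epsilon I=0$ (Särkkä and Solin, 2019).

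### 2.3 Interventional SDEs

The interventions are known vectors $c_1,\dots,c_k\in\mathbb R^n$. The $i$th experiment runs

$$
dX_t=(v(X_t)+c_i)\,dt+\sqrt\epsilon\,d\beta_t. \tag{1}
$$

It reveals the stationary mean $m_i$ and the rescaled stationary covariance $S_i=\Sigma_i/\epsilon$.

## 3 Related Work

### 3.1 Stationary Dynamical Systems

For linear drift, Dettling et al. (2023) study identifiability from the covariance when the sparsity pattern is given, and Salehkaleybar (2026) treats interventions that modify rows of the drift matrix. Schwank and Drton (2026) identify nonlinear drifts structured by an acyclic graph. Lin et al. (2025) identify two-layer drifts under a spanning condition on score differences, which needs at least $n$ interventions. These settings differ from ours, and we know of no earlier proof of the nonlinear theorems besides the original.

### 3.2 Origins of the Argument

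The closest work is Zweig et al. (2026), and we keep several of its ideas. These are linearizing at the equilibria with moment bounds from the generator, reading $\operatorname{im}A$ from the means, multiplying the Lyapunov equation by $P_A^\perp$, and using the variation of $1/\sigma'$. The approximation of the preactivations by Gaussians is also theirs. Our loss is a variant of the one in their experiments.

Step 3 of Lemma A.3 adapts the rank-one argument for Jennrich's uniqueness theorem (Harshman, 1970; see Koiran and Oliveira, 2025, Appendix B). Our linear proof uses the classical skew-symmetric form of the Lyapunov equation (Barnett and Storey, 1966), which Zweig et al. also use for their lower bound.

The new ingredients are the comparison of individual neurons and a scalar identity that fixes their scale. The first replaces the Davis–Kahan estimates and the robust Kruskal theorem of Bhaskara et al. (2014). The second replaces both endings of the original proof, including a $2r\times2r$ linear system whose generic invertibility requires an explicit determinant computation.

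## 4 Main Results

### 4.1 Linear case

Let $v(x)=(AB-D)x$, where $D\succeq I$ and $\epsilon>0$ are known.

**Assumption 4.1.** The matrices $A,B^T\in\mathbb R^{n\times r}$ have rank $r$ and norm less than $\gamma<1$. The $c_i$ are iid with a density, and are independent of $A,B$.

The drift is identifiable if no other drift in this class gives the same $k$ stationary laws. The following is Theorem 4.3 of Zweig et al. Their assumption on the distribution of $A$ and $B$ is not needed.

**Theorem 4.2.** *Under Assumption 4.1, the drift is almost surely identifiable if $k\ge r$, and is not identifiable if $k\le r-2$.*

The proof is in Appendix A.

### 4.2 Nonlinear case

Let $v(x)=A\sigma(Bx)-x$. We use the hypotheses of Zweig et al.

**Assumption 4.3.** The matrices $A$ and $B^T$ are uniform among $n\times r$ matrices with orthonormal columns, each $c_i$ is $\mathcal N(0,I_n)$, and all of these are independent. Each $\sigma_j$ is odd and $\mathcal C^2$, with

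1. $0<\tau\le\sigma_j'\le\gamma<1$ and $|\sigma_j''|\le M$;
2. $\operatorname{Var}(1/\sigma_j'(g))\ge\nu>0$ for $g\sim\mathcal N(0,1)$;
3. $\sigma_j''\ne0$ almost everywhere.

Since $x\mapsto A\sigma(Bx)+c_i$ is a contraction, it has a unique fixed point $x_i^*$. Put

$$
z_i=Bx_i^*,\qquad D_i=\operatorname{diag}\sigma'(z_i),\qquad W_i=AD_iB.
$$

Then $x_i^*-c_i=A\sigma(z_i)$, and the Jacobian of $v$ at $x_i^*$ is $W_i-I$.

**The estimator.** A *candidate* is a tuple $\hat\theta=(\hat A,\hat B,\hat D_1,\dots,\hat D_k)$. Here $\hat A,\hat B^T\in\mathbb R^{n\times r}$ have orthonormal columns, and each $\hat D_i$ is diagonal with entries in $[0,1]$. With $\hat W_i=\hat A\hat D_i\hat B$, its loss is

$$
\mathcal L(\hat\theta)=\max_{i\le k}\max\Big\{\|P_{\hat A}^\perp(m_i-c_i)\|,\ \|\hat W_iS_i+S_i\hat W_i^T-2S_i+I\|\Big\}. \tag{2}
$$

The candidates form a compact set, which contains the truth $\theta=(A,B,D_1,\dots,D_k)$. Let $\tilde A,\tilde B$ be the weights of any minimizer of $\mathcal L$. This definition uses neither $\sigma$ nor the constants of Assumption 4.3.

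**Theorem 4.4.** *Under Assumption 4.3, there is a constant $C_0$ for which the following hold.*

*(i) If $k\ge C_0r$ and $n\ge C_0r^6$, then with probability at least $1-e^{-k/C_0}-e^{-\sqrt n/4}$,*

$$
\operatorname{err}(\tilde A,\tilde B)\lesssim r\,n^{3/2}\epsilon^{1/2}\qquad\text{for every }\epsilon>0.
$$

*(ii) If $k\ge r+1$ and $n\ge2r$, there is an almost surely finite random variable $K$ such that $\operatorname{err}(\tilde A,\tilde B)\le K\epsilon^{1/2}$ for every $\epsilon>0$.*

Once $k\ge C_0^3$ and $n\ge4^6$, the failure probability in (i) is at most $e^{-k^{2/3}}+e^{-n^{1/3}}$. Thus (i) contains Theorem 4.7 of Zweig et al. By (ii), the probability that the error exceeds a fixed $t>0$ is at most $\Pr(K>t\epsilon^{-1/2})$, which tends to zero with $\epsilon$. This contains their Theorem 4.8.

We sketch the argument when the truth and a candidate both have loss zero. The means force $\operatorname{im}\hat A=\operatorname{im}A$. Take a neuron $(a,b)$ of the candidate, let $d_i$ be its entry of $\hat D_i$, and set $h_i=2a-d_ib$. The candidate's Lyapunov equation, applied to $a$, gives

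$$
P_A^\perp S_ih_i=0,\qquad a^TS_ih_i=a^TS_ia+\tfrac12. \tag{3}
$$

The first identity places $h_i$ in the span of the corresponding vectors of the true neurons. In coordinates, it says that $2a/d_i-b=(2AD_i^{-1}-B^T)y$ for a single vector $y\neq 0$. As $i$ varies, the left side moves along a line. The right side moves in as many dimensions as $y$ has nonzero entries. Hence $y$ selects exactly one true neuron.

The second identity then fixes the scale of $h_i$. Its right side is at least $\frac12$, so this step cannot degenerate and does not involve $\sigma$. Appendix A gives the full proof, with error terms.

## 5 Discussion

The comparison lemma is deterministic. Randomness enters only through a lower bound on one nondegeneracy parameter, and parts (i) and (ii) differ only in how that parameter is bounded.

Like the theorems it reproves, Theorem 4.4 concerns identifiability and asserts no running time. The loss (2) is nonconvex, and we do not give an efficient way to minimize it. The tensor step in the original proof does come with an algorithm, polynomial in $n$ and exponential in $r^2$. We also retain the restrictions to contractive drift and small noise, and we have not optimized the powers of $n$ and $r$.

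## 6 Conclusion

Each neuron of a model that fits the stationary moments satisfies the two identities (3). Under sufficiently varied interventions, only the true neurons satisfy them. This yields the identifiability theorems of Zweig et al. through one argument, with fewer interventions and with a rate for unknown activations.

## A Proofs of Results

### Proof of Theorem 4.2

Let $L=AB-D$, with stationary covariance $\omega$. For another drift $\hat L=\hat A\hat B-D$, put $H=(\hat L-L)\omega$. By Section 2.2, the two drifts give the same data exactly when

$$
H+H^T=0\qquad\text{and}\qquad H\omega^{-1}m_i=0\ \text{ for all }i.
$$

Suppose $k\ge r$ and the data agree. Given $A$ and $B$, the matrix $X=[m_1,\dots,m_r]$ has a density, so $BX$ and $A^T\omega^{-1}X$ are almost surely invertible. Then $\hat A\hat BX=ABX$ forces $\operatorname{im}\hat A=\operatorname{im}A$. The skew-symmetric matrix $H$ therefore has its columns and rows in $\operatorname{im}A$, so $H=AQA^T$ for some $Q$. Now $AQ(A^T\omega^{-1}X)=0$ gives $Q=0$, and $\hat L=L$.

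Suppose $k\le r-2$. Choose orthonormal $u,u'\in\mathbb R^r$ orthogonal to every $A^T\omega^{-1}m_i$, and let $Q=t(uu'^T-u'u^T)$. For small $t\ne0$, the pair $\hat A=A$, $\hat B=B+QA^T\omega^{-1}$ satisfies Assumption 4.1. It has $H=AQA^T\ne0$, and both conditions above hold. ∎

### Proof of Theorem 4.4

We use three lemmas. The first shows that the truth has small loss.

**Lemma A.1 (Moments).** *For every $\epsilon>0$, we have $\|m_i-x_i^*\|\lesssim(n\epsilon)^{1/2}$ and $\mathcal L(\theta)\lesssim n^{3/2}\epsilon^{1/2}$.*

*Proof.* Drop the index $i$. By (1), the process $U_t=(X_t-x^*)/\sqrt\epsilon$ solves $dU_t=F(U_t)\,dt+d\beta_t$, where

$$
F(u)=\epsilon^{-1/2}A\big(\sigma(z+\sqrt\epsilon Bu)-\sigma(z)\big)-u=(W-I)u+R(u).
$$

We have $\langle u,F(u)\rangle\le-(1-\gamma)\|u\|^2$, and Taylor's theorem in each coordinate gives $\|R(u)\|\le\frac M2\sqrt\epsilon\|u\|^2$. The generator $\mathcal G=F\cdot\nabla+\frac12\Delta$ satisfies

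$$
\mathcal G\|u\|^4\le-4(1-\gamma)\|u\|^4+2(n+2)\|u\|^2\le-2(1-\gamma)\|u\|^4+\frac{(n+2)^2}{2(1-\gamma)}.
$$

Start at $U_0=0$. All moments are finite on bounded time intervals because $F$ is Lipschitz. Itô's formula and Grönwall's inequality then give $E\|U_t\|^4\lesssim n^2$ uniformly in $t$. By Fatou's lemma, a stationary $U$ obeys the same bound. Its mean $\mu=(m-x^*)/\sqrt\epsilon$ thus has norm $\lesssim\sqrt n$. This proves the first claim and bounds the first term of (2), since $x^*-c\in\operatorname{im}A$.

The covariance of $U$ is $S$. In stationarity, Itô's formula for $(U-\mu)(U-\mu)^T$ gives $E[F(U)(U-\mu)^T+(U-\mu)F(U)^T]+I=0$. Hence, by Cauchy–Schwarz,

$$
\|WS+SW^T-2S+I\|\le2E\big[\|R(U)\|\,\|U-\mu\|\big]\lesssim n^{3/2}\epsilon^{1/2}.\qquad∎
$$

Next we measure how varied the interventions are. For $f\in\{\sigma,1/\sigma'\}$, define the width

$$
w(f)=\min_{\|u\|=1}\max_{i,i'}\ \langle u,f(z_i)-f(z_{i'})\rangle,
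$$

and set

$$
\kappa=\min\big\{s_r(P_A^\perp B^T),\ w(\sigma),\ w(1/\sigma')\big\}\le1.
$$

This number does not depend on $\epsilon$. For any matrix $G$ with $r$ columns, taking $u$ to be a top right singular vector shows that

$$
\kappa\|G\|\le\max_{i,i'}\|G(f(z_i)-f(z_{i'}))\|. \tag{4}
$$

To bound $\kappa$ we use two textbook estimates.

- **(F1)** If $b$ is uniform on the unit sphere of $\mathbb R^n$ and $a$ is a fixed unit vector, then $\Pr(|\langle a,b\rangle|>t)\le2e^{-nt^2/2}$ (Ball, 1997, Lemma 2.2).
- **(F2)** Let an $N\times r$ matrix have independent centered entries of variance one and sub-Gaussian norm at most $\psi$. There is $C_\psi$ such that, if $N\ge C_\psi r$, all its singular values lie in $[\sqrt N/2,2\sqrt N]$ with probability at least $1-2e^{-N/C_\psi}$ (Vershynin, 2018, Theorem 4.6.1 and Lemma 3.4.2).

**Lemma A.2 (Nondegeneracy).** *For $k,n$ as in Theorem 4.4(i), $\kappa\gtrsim1$ with the probability stated there. For $k,n$ as in Theorem 4.4(ii), $\kappa>0$ almost surely.*

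*Proof.* Given $A$ and $B$, the vectors $g_i=Bc_i$ are iid $\mathcal N(0,I_r)$, the $z_i$ are independent, and

$$
g_i=z_i-BA\sigma(z_i). \tag{5}
$$

*(i)* By (F1), every entry of $BA$ is at most $n^{-1/4}$ in absolute value, except with probability $2r^2e^{-\sqrt n/2}\le e^{-\sqrt n/4}$. Fix such $A$ and $B$. Then $\|BA\|\le rn^{-1/4}$, and $s_r(P_A^\perp B^T)^2=1-\|BA\|^2\ge\frac12$.

Let $N=\lfloor k/2\rfloor$. Let $Z_f$ and $G_f$ be the $N\times r$ matrices with rows $f(z_{2i})-f(z_{2i-1})$ and $f(g_{2i})-f(g_{2i-1})$, respectively. Both choices of $f$ have Lipschitz constant at most $\max(1,M/\tau^2)$. The entries of $G_f$ are therefore independent and centered, with sub-Gaussian norm $\lesssim1$. Their variances are constant along each column and at least $2\min(\tau^2,\nu)$.

Apply (F2) to both matrices $G_f$, rescaling the columns to have unit variance, and to the matrix with rows $g_i$. For $C_0$ large, with probability at least $1-e^{-k/C_0}$,

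$$
s_r(G_f)\gtrsim\sqrt k\ \text{ for both }f,\qquad\sum_i\|g_i\|^2\le4rk.
$$

Since $\|\sigma(z)\|\le\gamma\|z\|$, equation (5) gives $\|z_i\|\le\|g_i\|/(1-\gamma)$, and then $\|z_i-g_i\|\lesssim rn^{-1/4}\|g_i\|$. Hence

$$
\|Z_f-G_f\|_F\lesssim r^{3/2}n^{-1/4}\sqrt k\le C_0^{-1/4}\sqrt k.
$$

For $C_0$ large, we conclude that $w(f)\ge s_r(Z_f)/\sqrt N\gtrsim1$.

*(ii)* Since $n\ge2r$, the independent uniform subspaces $\operatorname{im}A$ and $\operatorname{im}B^T$ almost surely meet only at zero. Thus $s_r(P_A^\perp B^T)>0$. Now fix $A$ and $B$.

Every level set of $f_j$ is null. For $\sigma_j$ this follows from strict monotonicity. A level set of $1/\sigma_j'$ has countably many isolated points, and $\sigma_j''$ vanishes at all its other points. By Fubini's theorem, $f^{-1}(V)$ is therefore null for every affine hyperplane $V\subset\mathbb R^r$.

The Lipschitz map $z\mapsto z-BA\sigma(z)$ sends null sets to null sets, so (5) gives $\Pr(f(z_i)\in V)=0$. By independence, $f(z_1),\dots,f(z_{r+1})$ are almost surely affinely independent, which implies $w(f)>0$. ∎

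The last lemma is the argument sketched after Theorem 4.4.

**Lemma A.3 (Comparison).** *Suppose $\kappa>0$, and let $\hat\theta$ be a candidate. If $\mathcal L(\theta)$, $\mathcal L(\hat\theta)$ and all $\|m_i-x_i^*\|$ are at most $\delta$, then $\operatorname{err}(\hat A,\hat B)\lesssim\kappa^{-p}r\delta$ for an absolute constant $p$.*

*Proof.* In this proof, $O(t)$ denotes a quantity of norm $\lesssim\kappa^{-p}t$, where the absolute exponent $p$ may increase from line to line. Since $\operatorname{err}\le2$, we may assume that $r\delta$ is below a small constant times any fixed power of $\kappa$. Put $P=P_A^\perp$ and $\eta=\sqrt r\,\delta$.

*Step 1: the two identities.* From $x_i^*-c_i=A\sigma(z_i)$ we get $\|P_{\hat A}^\perp A\sigma(z_i)\|\le2\delta$. Thus $P_{\hat A}^\perp A=O(\delta)$ by (4). Since

$$
\|P\hat A\|^2=1-s_r(A^T\hat A)^2=\|P_{\hat A}^\perp A\|^2,
$$

we also have $P\hat A=O(\delta)$.

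The bound on $\mathcal L(\theta)$ gives $2\|S_i\|\le2\gamma\|S_i\|+1+\delta$, so $\|S_i\|\lesssim1$. It also says that

$$
S_i(2I-W_i^T)=I+W_iS_i+O(\delta), \tag{6}
$$

and the same equation holds with $\hat W_i$ in place of $W_i$.

Fix a neuron $(a,b)$ of the candidate, with entries $d_i\in[0,1]$ in the matrices $\hat D_i$. Then $\hat W_i^Ta=d_ib$. Set $h_i=2a-d_ib$, so that $1\le\|h_i\|\le3$. Applying the candidate's version of (6) to $a$ gives

$$
S_ih_i=a+\hat W_iS_ia+O(\delta).
$$

The first two terms on the right are bounded vectors in $\operatorname{im}\hat A$, so

$$
PS_ih_i=O(\delta). \tag{7}
$$

Taking the inner product with $a$ instead gives $a^TS_ih_i=1+(2a-h_i)^TS_ia+O(\delta)$. As $S_i$ is symmetric,

$$
a^TS_ih_i=a^TS_ia+\tfrac12+O(\delta). \tag{8}
$$

The same derivation gives (8) for every true neuron.

*Step 2: coordinates that do not depend on $i$.* Let $u_i=(2I-W_i^T)^{-1}h_i$, so that $\frac13\le\|u_i\|\le3$. Apply (6) to $u_i$ and multiply by $P$. Since $PW_i=0$, equation (7) gives $Pu_i=O(\delta)$. With $q_i=A^Tu_i$, we thus have $u_i=Aq_i+O(\delta)$ and $\|q_i\|\ge\frac14$, and

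$$
2a-d_ib=(2A-B^TD_i)q_i+O(\delta). \tag{9}
$$

Let $y=(PB^T)^\dagger Pb$, which has norm at most $1/\kappa$. Multiplying (9) by $(PB^T)^\dagger P$ and using $Pa=O(\delta)$ gives

$$
D_iq_i=d_iy+O(\delta).
$$

In particular $d_i\|y\|\ge\tau/5$, so $d_i\ge\kappa\tau/5$ and $\|y\|\ge\tau/5$. Substitute for $q_i$ in (9) and divide by $d_i$:

$$
\frac2{d_i}\,a-b=(2AD_i^{-1}-B^T)\,y+O(\delta). \tag{10}
$$

*Step 3: only one true neuron contributes.* Subtract the equations (10) for $i$ and $i'$, and multiply by $P_a^\perp$. The left side vanishes, leaving

$$
P_a^\perp A\operatorname{diag}(y)\left(\frac1{\sigma'(z_i)}-\frac1{\sigma'(z_{i'})}\right)=O(\delta).
$$

By (4), $P_a^\perp A\operatorname{diag}(y)=O(\delta)$. Column by column, this says

$$
y_l\,P_a^\perp a_l=O(\delta)\qquad\text{for every }l\le r. \tag{11}
$$

Choose $j$ with $|y_j|\ge\tau/(5\sqrt r)$. Then $P_a^\perp a_j=O(\eta)$. After changing the sign of $(a,b)$, and hence of $y$ and the $h_i$, we may assume $\langle a,a_j\rangle\ge0$. It follows that

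$$
a=a_j+O(\eta).
$$

For $l\ne j$, orthogonality of $a_l$ and $a_j$ now gives $\|P_a^\perp a_l\|\ge\frac12$, so $y_l=O(\delta)$ by (11). Hence $y=y_je_j+O(\eta)$, where $e_j$ is the $j$th coordinate vector.

*Step 4: the scale.* Let $d=(D_1)_{jj}\ge\tau$ and $h=2a_j-db_j$. Equation (10) for $i=1$ now reads

$$
h_1=\lambda h+O(\eta),\qquad\text{where }\lambda=d_1y_j/d=O(1).
$$

Put $s=a_j^TS_1a_j+\frac12\ge\frac12$. Identity (8) for the true neuron gives $a_j^TS_1h=s+O(\delta)$. Identity (8) for $(a,b)$ therefore becomes $\lambda s=s+O(\eta)$, so $\lambda=1+O(\eta)$. Consequently

$$
d_1b=2a-h_1=db_j+O(\eta).
$$

Both $b$ and $b_j$ are unit vectors. Taking norms gives $d_1=d+O(\eta)$, and then $b=b_j+O(\eta)$.

Thus every neuron of the candidate is, up to sign, within $O(\eta)$ of a true neuron. Two orthonormal columns of $\hat A$ cannot both lie within $\frac12$ of $\{a_j,-a_j\}$, so this matching is a bijection. Summing the squared errors over the $r$ columns gives $\operatorname{err}(\hat A,\hat B)=O(\sqrt r\,\eta)=O(r\delta)$. ∎

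*Proof of Theorem 4.4.* A minimizer of $\mathcal L$ has loss at most $\mathcal L(\theta)$. By Lemma A.1, whenever $\kappa>0$ we may apply Lemma A.3 with $\delta\lesssim n^{3/2}\epsilon^{1/2}$. This gives

$$
\operatorname{err}(\tilde A,\tilde B)\lesssim\kappa^{-p}\,r\,n^{3/2}\epsilon^{1/2}
$$

for every $\epsilon>0$ and every minimizer. Parts (i) and (ii) follow from the corresponding parts of Lemma A.2. ∎
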